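# Sharp Limits of Convex Fusion for Subgroup Identification in Heterogeneous Functional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a functional covariate may differ across latent subgroups. Sun, Zhao and Xue (2025) fuse subject-specific coefficient functions with a convex penalty, and state that one outcome per subject suffices to recover both the coefficients and the subgroups. We bound what any method of this kind can recover. We allow every convex penalty that treats subjects symmetrically, with arbitrary tuning and with ties broken by least norm. The number of subgroups is fixed, and the covariates are bounded and identically distributed.

The share of consistently estimated coefficient functions is asymptotically at most an explicit record probability. For Gaussian, binary and Poisson likelihoods with $o(\sqrt n)$ basis functions, the share of correctly grouped subjects is asymptotically at most the expected weight of a heaviest unimodal subsequence. For $\mathcal K$ equal subgroups with exchangeable, distinct linear predictors, both bounds equal $8/9$ at $\mathcal K=3$, and they decay like $2\log\mathcal K/\mathcal K$ and $\sqrt{8/\mathcal K}$. They hold even without noise. For distinct predictors and vanishing Gaussian noise, oracle penalties attain both bounds, the second after one specially built null covariate is added. We also prove a bound for covariate-specific subgroups under separate penalties. In particular, the consistency theorem of Sun, Zhao and Xue fails at every noise level and for every positive fusion parameter.

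## 1 Introduction

Wearable devices record physical activity throughout the day, and the hours that matter for health need not be the same for everyone. Functional mixture regression describes such differences through a prescribed number of latent classes (Yao et al., 2011). The generalized heterogeneous functional method (GHFM) of Sun, Zhao and Xue (2025), hereafter SZX, does not prescribe this number. It fits separate coefficient functions for every subject, penalizes their pairwise $L_1$ distances, and groups the subjects whose estimates coincide. Theorem 1 of SZX, retained in the 2026 version, asserts that all coefficient functions and all covariate-specific subgroups are recovered with probability tending to one.

Existing work leaves open how far convex fusion can go in this setting. When every subject's vector is observed directly, convex clustering recovers sufficiently separated groups (Panahi et al., 2017), although it can fail on nearby ones (Dunlap and Mourrat, 2024). In regression, only one linear measurement of each vector is observed. Hand and Joshi (2018) prove exact recovery by convex fusion for noiseless data, but require the covariates of each group to concentrate around a group-specific direction. Ma and Huang (2017) prefer concave fusion because the $L_1$ penalty is biased. Methods outside the fusion framework do solve noiseless mixed regression with Gaussian covariates (Chen et al., 2014; Yi et al., 2016). Limits over whole classes of convex penalties are known for sequence models and for homogeneous high-dimensional regression (Celentano, 2019; Celentano and Montanari, 2022). We know of no such limit for subgroup regression.

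In this paper, we show that convexity imposes an error that does not vanish with the noise. A symmetric convex penalty acts like a list of prices for the fitted coefficient functions. If two cheaper functions give a subject fitted values on both sides of its own, a mixture of the two fits that subject equally well at a lower price. So the subject cannot receive the more expensive function, even when that function is the correct one.

Our contributions are as follows. First, we bound the share of consistently estimated coefficient functions for an arbitrary loss. Second, for the usual likelihoods we bound the share of correctly grouped subjects. This needs a separate argument, since heavily shrunken estimates could still give the right partition. Third, we construct oracle penalties that attain the bounds as Gaussian noise vanishes, using an extra null covariate for the second bound. This gives a necessary and sufficient condition for consistency in that regime. Fourth, we show that penalizing covariates separately is more restrictive still. If two covariates each split the subjects in half, and the four combinations are equally frequent, then asymptotically at least a quarter of the subjects are misgrouped. This holds for every common law of the bounded covariates, with $o(n)$ basis functions.

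Section 2 gives the model. Section 3 defines the class of estimators and the penalties that attain our bounds. Section 4 states the theory, Section 5 evaluates it in two examples, and Section 6 discusses its scope. The Supplementary Materials at the end contain the proofs.

## 2 Model

Subject $i\in\{1,\dots,n\}$ has a scalar outcome $Y_i$ and functional covariates $X_i=(X_{i1},\dots,X_{ip})$ on $[0,T]$. Write

$$\langle X_i,\beta_i\rangle=\sum_{j=1}^p\int_0^T X_{ij}(t)\beta_{ij}(t)\,dt,$$

and let $\|\cdot\|$ be the associated norm. The true linear predictor is $\alpha^*+\langle X_i,\beta_i^*\rangle$.

The vectors $\beta_i^*$ take $\mathcal K$ distinct values $f_1,\dots,f_{\mathcal K}$, and we write $\beta_i^*=f_{z_i}$. For a generic covariate $X$, put

$$U_k=\langle X,f_k\rangle,\qquad U=(U_1,\dots,U_{\mathcal K}).$$

Thus $\alpha^*+U_k$ is the linear predictor that a subject would have in subgroup $k$.

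For each covariate $j$, the functions $\beta^*_{ij}$ take $\mathcal K_j$ distinct values and define a covariate-specific partition. We identify $z_i$ with the *profile* $(z_{i1},\dots,z_{ip})$ of covariate-specific labels, so that $\mathcal K\le\prod_j\mathcal K_j$.

## 3 Methodology

### 3.1 Convex Fusion Estimators (CFEs)

Let $\mathcal S\subset L_2[0,T]$ be a nonrandom linear space of dimension $L=L_n$, such as a spline space. We consider objectives

$$Q(\alpha,\beta)=\mathcal L(\theta_1,\dots,\theta_n)+\Omega(\alpha;\beta_1,\dots,\beta_n),\qquad \theta_i=\alpha+\langle X_i,\beta_i\rangle,\quad\beta_i\in\mathcal S^p. \tag{1}$$

The loss $\mathcal L$ is any real-valued function. For each $\alpha$, the penalty $\Omega(\alpha;\cdot)$ is convex, may take the value $+\infty$, and is unchanged when $\beta_1,\dots,\beta_n$ are permuted. Both $\mathcal L$ and $\Omega$ may be selected after seeing the data. The class includes equally weighted pairwise fusion in any norm, roughness penalties, the nuclear norm, and their sums. The GHFM uses the negative log-likelihood with

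$$\Omega=\phi\sum_{j}\sum_i\int_0^T\beta_{ij}''(t)^2\,dt+\lambda\sum_j\sum_{i\ne i'}\int_0^T|\beta_{ij}(t)-\beta_{i'j}(t)|\,dt. \tag{2}$$

A *convex fusion estimator* (CFE) is a minimizer $(\hat\alpha,\hat\beta)$ of (1), with finite objective value, that satisfies one of the following:

- it has the least $\sum_i\|\beta_i\|^2$ among the minimizers with intercept $\hat\alpha$, as any unique minimizer does; or
- its penalty is (2), with $\lambda>0$ and $\phi\ge0$.

The Gaussian and logistic GHFM objectives are convex. Hence, when $\lambda>0$, every one of their local minimizers is a CFE.

A CFE is *covariate-wise* if $\Omega$ is also unchanged when the subjects are permuted separately for each covariate. The penalty (2) has this property.

As in SZX, subjects are placed in the same estimated subgroup exactly when their estimates are equal. We use two measures of performance. The first is

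$$\operatorname{Est}(\xi)=n^{-1}\#\{i:\|\hat\beta_i-\beta_i^*\|\le\xi\}.$$

The second, $\operatorname{Acc}$, is the largest share of subjects classified correctly by a one-to-one, possibly partial, matching of estimated subgroups to true subgroups. The number of estimated subgroups is unrestricted. We define $\operatorname{Acc}_j$ in the same way for the partition of covariate $j$.

### 3.2 Ordered Penalties

Given centers $c_1,\dots,c_m\in\mathcal S^p$ and prices $h_1,\dots,h_m$, define the convex function

$$H(\beta)=\min\Big\{\sum_k\pi_kh_k:\ \pi_k\ge0,\ \sum_k\pi_k=1,\ \sum_k\pi_kc_k=\beta\Big\},$$

with $H=+\infty$ outside the convex hull of the centers. We minimize

$$\tfrac12\sum_i\{Y_i-\alpha^*-\langle X_i,\beta_i\rangle\}^2+\sum_iH(\beta_i). \tag{3}$$

This is a case of (1) in which the penalty fixes the intercept.

The *ordered penalty* uses the following centers and prices. Number the subgroups in a chosen order, and let $\tilde f_k$ be the projection of $f_k$ onto $\mathcal S^p$. For a small $\delta>0$, set

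$$a_k=\delta^{2(\mathcal K-k)+1},\qquad h_k=\delta a_k,\qquad c_k=\tilde f_k-a_k(\tilde f_k-\tilde f_1). \tag{4}$$

The scales interlace as $h_k\ll a_k\ll h_{k+1}$, and this makes the estimates fuse exactly. The ordered penalty is an oracle benchmark: it uses the true parameters, but no subject's label.

## 4 Theory

### 4.1 Structure of CFEs

We use the following conditions.

**(A1)** The $X_i$ are independent and identically distributed, with $\|X_i\|\le C_X$. The labels are nonrandom, and the share of subgroup $k$ tends to $w_k>0$. The quantities $p$, $\mathcal K$, $C_X$, $\alpha^*$, $f_k$ and the law of $U$ do not depend on $n$.

**(A2)** The pairs $(X_i,Y_i)$ are independent. Given $X_i$, the outcome is Gaussian with variance $\sigma_n^2\ge0$, Bernoulli, or Poisson, with the canonical link. Up to a positive factor and an additive constant, $\mathcal L=\sum_i\ell(Y_i,\theta_i)$. Here $\ell(y,\theta)=b(\theta)-y\theta$, and $b(\theta)$ is $\theta^2/2$, $\log(1+e^\theta)$ or $e^\theta$, respectively.

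**(A3)** The values $U_1,\dots,U_{\mathcal K}$ are almost surely distinct, and $\max_k\|\tilde f_k-f_k\|\to0$.

Condition (A1) corresponds to Conditions (C1) and (C5) of SZX. Condition (A2) includes both of their outcome models. Condition (A3) is used only to attain the bounds.

**Proposition 1.** *Let a CFE take the distinct values $c_1,\dots,c_m$, with $\hat\beta_i=c_{g(i)}$.*

*(a) There are real numbers $r_i$ and $h_k$ such that, for every $i$, the label $g(i)$ is the unique maximizer of $r_i\langle X_i,c_k\rangle-h_k$.*

*(b) Suppose that the CFE is covariate-wise, and write $\hat\beta_{ij}=c_{j,g_j(i)}$, where the $c_{jk}$ are the distinct estimates for covariate $j$. There are real numbers $r_i$ and $h_{jk}$ such that, for all $i$ and $j$, the label $g_j(i)$ is the unique maximizer of $r_i\langle X_{ij},c_{jk}\rangle-h_{jk}$.*

*(c) For the losses in (A2), there are real numbers $q_k$ such that, for every $i$, the label $g(i)$ is the unique minimizer of $\ell(Y_i,\hat\alpha+\langle X_i,c_k\rangle)+q_k$.*

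The proposition is deterministic. Its non-strict form is related to cyclic monotonicity (Rockafellar, 1966), and the idea that symmetric penalties behave like separable ones appears in Celentano (2019). We need the strict form, and also the fact that in (b) a single number $r_i$ selects all $p$ labels of a subject.

### 4.2 Limits of Estimation and Identification

Fix an ordering $\prec$ of the subgroups. We say that $k$ is *enclosed* by $l$ and $l'$ if

$$l\prec k,\qquad l'\prec k,\qquad U_l<U_k<U_{l'}.$$

A subgroup that is not enclosed sets a record, high or low, among the values of $U$ listed up to it. A set $A\subset\{1,\dots,\mathcal K\}$ is *admissible* if none of its members is enclosed by two others of its members. When the $U_k$ are distinct, this says that the $\prec$-ranks in $A$, read in increasing order of $U_k$, first decrease and then increase. Define

$$\rho_1=\max_\prec\sum_kw_k\Pr(k\text{ is not enclosed}),\qquad \rho_2=\max_\prec\,E\Big[\max_{A\text{ admissible}}\sum_{k\in A}w_k\Big].$$

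The subgroups that are not enclosed form an admissible set, so $\rho_1\le\rho_2$.

In Theorems 2, 3 and 6, the $o_p(1)$ term does not depend on the estimator. These bounds therefore hold simultaneously over all penalties and tuning parameters.

**Theorem 2.** *Under (A1), for any outcomes, any loss, any $L$ and any sequence $\xi_n\to0$, every CFE satisfies*

$$\operatorname{Est}(\xi_n)\le\rho_1+o_p(1).$$

**Theorem 3.** *Under (A1) and (A2), if $L=o(\sqrt n)$, every CFE satisfies*

$$\operatorname{Acc}\le\rho_2+o_p(1).$$

The restriction on $L$ follows from Condition (C3) of SZX. Both bounds depend only on the subgroup shares and the ranking of the $U_k$. Neither changes when the noise is reduced or all effects are multiplied by a large constant.

The next result shows that the bounds are attained.

**Theorem 4.** *Assume (A1)–(A3), with Gaussian outcomes and $\sigma_n\to0$.*

*(a) For a suitable ordering and sequences $\delta_n,\xi_n\to0$, the CFE defined by (3) and (4) satisfies $\operatorname{Est}(\xi_n)\ge\rho_1-o_p(1)$ and $\operatorname{Acc}\ge\rho_1-o_p(1)$.*

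*(b) Suppose that $L\ge\mathcal K$. One can add a bounded functional covariate, which is a function of $U$ and has true coefficient zero, so that a CFE of the form (3) satisfies $\operatorname{Acc}\ge\rho_2-o_p(1)$.*

Thus $\rho_1$ is the exact limit for estimation under each such design. The added covariate leaves $U$ unchanged, so $\rho_2$ is the best possible bound on identification in terms of the law of $U$ and the shares $w_k$. Since all $w_k$ are positive, $\rho_1=1$ and $\rho_2=1$ are the same condition, and we obtain a dichotomy.

**Corollary 5.** *Under the assumptions of Theorem 4, with $L=o(\sqrt n)$, the following are equivalent.*

1. *Some least squares CFE has $\operatorname{Acc}\to1$ in probability.*
2. *Some CFE has $\operatorname{Est}(\xi_n)\to1$ in probability for some $\xi_n\to0$.*
3. *The subgroups can be ordered so that, almost surely, none is enclosed.*

The third condition fails whenever there are three subgroups, each of which lies strictly between the other two with positive probability. For three subgroups of equal size, only the last in the ordering can be enclosed, and

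$$1-\rho_1=1-\rho_2=\tfrac13\min_k\Pr(U_k\text{ lies strictly between the other two}).$$

In this case, under the assumptions of Corollary 5, the best misclassification rate is determined for every design without an added covariate.

### 4.3 Covariate-specific Subgroups

SZX allow the partitions of different covariates to cross, which can produce $\prod_j\mathcal K_j$ profiles. The number that governs covariate-wise fusion is instead

$$N=1+\sum_{j=1}^p(\mathcal K_j-1).$$

**Theorem 6.** *Assume (A1) and $L=o(n)$. For any outcomes and any loss, every covariate-wise CFE has the following properties.*

*(a) However the labels are matched for each covariate, the share of subjects classified correctly for all $p$ covariates is at most the sum of the $N$ largest profile shares, plus $o_p(1)$. Absent profiles have share zero.*

*(b) If every $\mathcal K_j=2$ and all $2^p$ profiles have equal shares, then*

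$$\frac1p\sum_{j=1}^p\operatorname{Acc}_j\le\frac12+\frac1p\,E\max_{0\le s\le p}W_s+o_p(1),$$

*where $W_s$ is a simple symmetric random walk started at zero.*

*For equal shares of all $\prod_j\mathcal K_j$ profiles, both bounds are attained in Setting 2 below. The first is attained by least squares, and the second by least squares on a transformed outcome.*

This theorem requires no overlap between the subgroups. By the reflection principle, $E\max_sW_s\le E|W_p|\le\sqrt p$. Hence the advantage over random guessing in (b) is at most $p^{-1/2}$, even when each outcome determines the subject's whole profile.

### 4.4 Penalties without Symmetry

Symmetry is what allows the penalty to depend on the data in the results above. For a penalty fixed in advance, such as fusion over a given weighted graph, the estimation bound holds without it.

**Proposition 7.** *Assume (A1), except that the triples $(X_i,z_i,Y_i)$ are independent and each $z_i$ has law $(w_k)$ independently of $X_i$. Let $\mathcal L=\sum_i\ell(Y_i,\theta_i)$, with $\ell$ finite and convex in $\theta$. Let $\Omega$ be any nonrandom convex function of $(\alpha,\beta)$. If $(\hat\alpha,\hat\beta)$ is the minimizer of (1) with least $\alpha^2+\sum_i\|\beta_i\|^2$ and has finite objective value, then for every $\xi_n\to0$,*

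$$\max_i\Pr\big(|\hat\alpha-\alpha^*|+\|\hat\beta_i-\beta_i^*\|\le\xi_n\big)\le\rho_1+o(1).$$

## 5 Examples

In both settings, $\mathcal S$ is the spline space of SZX, with the number of knots tending to infinity.

**Setting 1 (subgroups respond at different times of day).** Let $p=1$ and $\alpha^*=0$. Let $f_1,\dots,f_{\mathcal K}$ be smooth nonnegative functions with unit norms and disjoint supports. The subgroups have equal shares, and $X=\sum_k\zeta_kf_k$, where the $\zeta_k$ are independent and uniform on $[1,2]$.

Here $U_k=\zeta_k$. The following calculation uses only that the $U_k$ are exchangeable and distinct. For $k\ge2$, the $k$-th value in any ordering is a record with probability $2/k$. Therefore

$$\rho_1=\frac1{\mathcal K}\Big(2\sum_{k=1}^{\mathcal K}\frac1k-1\Big),\qquad\rho_2=\frac{E\Lambda_{\mathcal K}}{\mathcal K},$$

where $\Lambda_{\mathcal K}$ is the length of the longest unimodal subsequence of a uniform random permutation. Steele (1981) proved that $E\Lambda_{\mathcal K}/\sqrt{\mathcal K}\to2\sqrt2$. For $\mathcal K=3$ or $4$, exactly $2^{\mathcal K-1}$ permutations are unimodal, and every other permutation has $\Lambda_{\mathcal K}=\mathcal K-1$. This gives the following values.

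| $\mathcal K$ | 3 | 4 | large |
|---|---|---|---|
| Estimation, $\rho_1$ | $8/9$ | $19/24$ | $\sim2\log\mathcal K/\mathcal K$ |
| Identification, $\rho_2$ | $8/9$ | $5/6$ | $\sim\sqrt{8/\mathcal K}$ |

This setting satisfies Conditions (C1), (C2), (C5) and (C6) of SZX. Their (C3) concerns only the knots and the tuning. Their (C4) depends on the scaling of the B-splines, which does not affect the estimator, and it holds here when each B-spline has unit $L_2$ norm. With $\mathcal K=3$, Theorems 2 and 3 contradict both conclusions of their Theorem 1. For every $\lambda>0$, $\phi\ge0$ and noise level, every local minimizer misclassifies a share of at least $1/9-o_p(1)$.

The noiseless data do determine the partition. Consider the nonconvex pre-clustering loss of SZX with $\mathcal K$ groups,

$$\sum_i\min_k\{Y_i-\alpha-\langle X_i,\beta_{(k)}\rangle\}^2.$$

With enough knots, the map $\beta\mapsto(\langle f_k,\beta\rangle)_k$ takes $\mathcal S$ onto $\mathbb R^{\mathcal K}$, so the minimum is zero. At a minimizer, a subgroup $k$ with more than $\mathcal K^2$ members has $\mathcal K+1$ members fitted exactly by one affine function of $\zeta$. Their covariates are almost surely affinely independent, so that function is $\zeta\mapsto\zeta_k$. Hence, almost surely, every global minimizer returns the true partition.

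**Setting 2 (crossed partitions).** Let $T=1$, $\alpha^*=0$ and $X_{ij}\equiv1$, with no noise. Put $\kappa=1+\max_j\mathcal K_j$ and $\beta_{ij}^*\equiv z_{ij}\kappa^j$, and let all profiles have equal shares.

The digits of $Y_i$ in base $\kappa$ are the labels of subject $i$. Nevertheless, with two subgroups per covariate, the best covariate-wise CFE classifies only a share $(p+1)/2^p$ of the subjects correctly for all covariates. For $p=2$ this is $3/4$, and the best average accuracy per covariate is $7/8$.

## 6 Discussion

We have shown that the performance of convex fusion is limited by how the subgroups' linear predictors are ranked. It can be consistent only when the subgroups admit an ordering in which none falls between two earlier ones. Separate penalties for separate covariates impose a further limit whenever more than $N$ profiles are present.

The bounds do not cover concave penalties, data-dependent weights that distinguish between subjects, or a further clustering of unequal estimates. They also do not cover the pre-clustered procedure that SZX apply to the UK Biobank. Setting 1 shows that pre-clustering can do more than save computation, since it can identify subgroups that the convex step alone cannot.

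Two questions remain open. For a fixed design and vanishing noise, the best identification accuracy lies between $\rho_1$ and $\rho_2$, and we have not determined it when they differ. The specific penalty (2) may also perform worse than our bounds, which are trivial for one covariate and two subgroups.

## Supplementary Materials

### S1 Tools

We use Birkhoff's theorem, that a doubly stochastic matrix is a convex combination of permutation matrices, and the following three results.

**(T1)** Let $\varphi_s$ be finitely many linear forms and $d_s$ real numbers. If the system $\varphi_s(v)+d_s>0$ has no solution, there are $\pi_s\ge0$, not all zero, with $\sum_s\pi_s\varphi_s\equiv0$ and $\sum_s\pi_sd_s\le0$. This is Carver's theorem (Schrijver, 1986, Section 7.8).

**(T2)** For $n$ independent draws from any law $P$ and a class of sets of VC dimension $V$, the empirical law satisfies $E\sup|P_n-P|\le C\sqrt{V/n}$, with $C$ absolute (Vershynin, 2018, Theorem 8.3.23). By Sauer's lemma, Boolean combinations of a bounded number of half-spaces in $\mathbb R^d$ have VC dimension $O(d)$.

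**(T3)** Suppose that a class of sets has $d$ real parameters, and that membership can be decided with $O(d)$ arithmetic operations and comparisons and $O(1)$ evaluations of the exponential function. Then its VC dimension is $O(d^2)$ (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Theorem 8.14).

When applying (T2) and (T3), we identify a covariate with its projection onto $\mathcal S^p$, which is a point of $\mathbb R^{pL}$.

### S2 Proof of Proposition 1

We use the notation of (b). For (a) and (c), regard the whole vector $\hat\beta_i$ as one block and drop the index $j$.

*An averaging step.* Call weights $\pi_{ijl}\ge0$, defined for $l\ne g_j(i)$, *balanced* if they are not all zero and

$$\sum_{i:\,g_j(i)\ne k}\pi_{ijk}=\sum_{i:\,g_j(i)=k}\ \sum_{l\ne k}\pi_{ijl}\qquad\text{for all }j,k. \tag{5}$$

Rescale balanced weights by a common factor so that $\sum_{l\ne g_j(i)}\pi_{ijl}\le1/2$ for all $i,j$. Define $\pi_{ij,g_j(i)}$ so that $\sum_l\pi_{ijl}=1$, and put $\beta'_{ij}=\sum_l\pi_{ijl}c_{jl}$. We claim that

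$$\text{the loss at }(\hat\alpha,\beta')\text{ is strictly larger than the loss at }(\hat\alpha,\hat\beta). \tag{6}$$

Let $n_{jk}=\#\{i:g_j(i)=k\}$. By (5), $\sum_i\pi_{ijk}=n_{jk}$. The matrix

$$D^{(j)}_{ii'}=\pi_{ij,g_j(i')}/n_{j,g_j(i')}$$

is therefore doubly stochastic, and $\beta'_{ij}=\sum_{i'}D^{(j)}_{ii'}\hat\beta_{i'j}$. Take the product of the Birkhoff decompositions of these matrices. This expresses $\beta'$ as a convex combination of copies of $\hat\beta$ permuted within each block, so

$$\Omega(\hat\alpha;\beta')\le\Omega(\hat\alpha;\hat\beta).$$

At least one $\beta'_{ij}$ is a proper mixture of distinct centers. Strict convexity gives

$$\sum_{i,j}\|\beta'_{ij}\|^2<\sum_{i,j,l}\pi_{ijl}\|c_{jl}\|^2=\sum_{i,j}\|\hat\beta_{ij}\|^2. \tag{7}$$

If (6) failed, $(\hat\alpha,\beta')$ would be a minimizer of smaller norm. This proves (6) for least-norm minimizers.

For the penalty (2), we show that the fusion term strictly decreases. Let $\Sigma_s(a)$ be the sum of the $s$ largest entries of $a\in\mathbb R^n$. Then

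$$\sum_{i\ne i'}|a_i-a_{i'}|=4\sum_{s=1}^{n-1}\Sigma_s(a)-2(n-1)\Sigma_n(a).$$

Each $\Sigma_s$ is convex and symmetric, so a doubly stochastic matrix $D$ does not increase it. Moreover, $D$ preserves $\Sigma_n$. The left side therefore strictly decreases unless $Da$ is a permutation of $a$. By (7), for some $j$ and a set of times of positive measure, $(\beta'_{ij}(t))_i$ is not a permutation of $(\hat\beta_{ij}(t))_i$. Thus the fusion term strictly decreases, while the roughness term does not increase. This proves (6) for every minimizer with penalty (2).

*Parts (a) and (b).* We must solve

$$h_{jl}-h_{j,g_j(i)}-r_i\langle X_{ij},c_{jl}-\hat\beta_{ij}\rangle>0\qquad\text{for all }i,\ j,\ l\ne g_j(i).$$

Suppose that there is no solution. Then (T1) gives weights $\pi_{ijl}$ whose combination of these linear forms vanishes. The coefficients of the $h_{jk}$ give (5). The coefficient of $r_i$ gives $\langle X_i,\beta'_i-\hat\beta_i\rangle=0$. So $\beta'$ and $\hat\beta$ have the same fitted values, contradicting (6).

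*Part (c).* Put

$$d_{il}=\ell(Y_i,\hat\alpha+\langle X_i,c_l\rangle)-\ell(Y_i,\hat\alpha+\langle X_i,\hat\beta_i\rangle).$$

We must solve $q_l-q_{g(i)}+d_{il}>0$ for all $i$ and $l\ne g(i)$. If there is no solution, (T1) gives balanced weights with $\sum\pi_{il}d_{il}\le0$. By convexity of $\ell$, passing from $\hat\beta$ to $\beta'$ increases $\sum_i\ell(Y_i,\theta_i)$ by at most $\sum\pi_{il}d_{il}$. This again contradicts (6). ∎

We record a consequence of (a). For every $i$, there are no $l,l'$ with

$$h_l,\,h_{l'}\le h_{g(i)}\quad\text{and}\quad\langle X_i,c_l\rangle<\langle X_i,\hat\beta_i\rangle<\langle X_i,c_{l'}\rangle. \tag{8}$$

Indeed, comparing $g(i)$ with $l$ would give $r_i>0$, and comparing it with $l'$ would give $r_i<0$.

### S3 Proof of Theorem 2

Call subject $i$ *good* if $\|\hat\beta_i-\beta_i^*\|\le\xi_n$. Let $e_k$ be the least price $h_{g(i)}$ among the good members of true subgroup $k$, with $e_k=\infty$ if there are none. Order the true subgroups by increasing $e_k$, breaking ties arbitrarily.

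Fix $\gamma>0$, and take $n$ so large that $2C_X\xi_n\le\gamma$. Say that $k$ is *$\gamma$-enclosed* if $U_l+\gamma<U_k<U_{l'}-\gamma$ for some $l,l'\prec k$.

Suppose that $i$ is good and that $k=z_i$ is $\gamma$-enclosed at $X_i$ by $l$ and $l'$. Then $e_l,e_{l'}\le e_k\le h_{g(i)}$. Choose good subjects $i'$ and $i''$ that attain $e_l$ and $e_{l'}$. The three estimates are within $\xi_n$ of $f_l$, $f_k$ and $f_{l'}$, so

$$\langle X_i,\hat\beta_{i'}\rangle<\langle X_i,\hat\beta_i\rangle<\langle X_i,\hat\beta_{i''}\rangle.$$

This is excluded by (8). Consequently,

$$\operatorname{Est}(\xi_n)\le\max_\prec\frac1n\#\{i:z_i\text{ is not }\gamma\text{-enclosed at }X_i\}.$$

The right side does not involve the estimator. There are finitely many orderings, so it converges in probability to

$$\max_\prec\sum_kw_k\Pr(k\text{ is not }\gamma\text{-enclosed}).$$

This decreases to $\rho_1$ as $\gamma\downarrow0$. ∎

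### S4 Proof of Theorem 3

Fix a matching, and let $B$ be the set of matched true labels. Give each matched estimated subgroup the label of its partner. For $k\in B$, let $c_k$, $h_k$ and $q_k$ be as in Proposition 1, and write $v_k(x)=\langle x,c_k\rangle$. Order $B$ by increasing $h_k$, and extend this to an ordering $\prec$ of all true labels.

For $k\in B$, let $E_k$ be the set of pairs $(x,y)$ satisfying two conditions:

1. The label $k$ is the unique minimizer of $\ell(y,\hat\alpha+v_l(x))+q_l$ over $l\in B$.
2. There are no $l,l'\in B$ preceding $k$ with $v_l(x)<v_k(x)<v_{l'}(x)$.

By Proposition 1(c) and (8), every correctly classified subject has $(X_i,Y_i)\in E_{z_i}$.

For each of the finitely many choices of $B$, $\prec$ and $k$, these sets belong to a fixed class with $O(L)$ parameters. That class satisfies the assumptions of (T3). For binary outcomes, one compares the quantities $e^{\ell+q}=(1+e^\theta)e^{q-y\theta}$. Let $P_k$ be the law of $(X,Y)$ in subgroup $k$. Applying (T2) within each true subgroup gives, uniformly over estimators,

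$$\operatorname{Acc}\le\sum_{k\in B}w_kP_k(E_k)+O_p(L/\sqrt n)+o(1). \tag{9}$$

It remains to bound the sum for fixed sets $E_k$. Draw $X$ and an independent uniform variable $R$. Let $Y^{(k)}$ be the $R$-quantile of the outcome law with linear predictor $\alpha^*+U_k$. Then $(X,Y^{(k)})$ has law $P_k$. Each of the three outcome families is stochastically increasing, so $Y^{(k)}>Y^{(l)}$ implies $U_k>U_l$.

Put $A=\{k\in B:(X,Y^{(k)})\in E_k\}$. For distinct $k,l\in A$, add the two strict inequalities supplied by condition 1. The terms involving $b$ and $q$ cancel, leaving

$$(Y^{(k)}-Y^{(l)})\{v_k(X)-v_l(X)\}>0.$$

Hence $v(X)$ and $U$ rank the members of $A$ in the same strict order. By condition 2, $A$ is admissible. Therefore

$$\sum_{k\in B}w_kP_k(E_k)=E\sum_{k\in A}w_k\le\rho_2,$$

and (9) completes the proof. ∎

### S5 Proof of Theorem 4

We first give a criterion for exact fusion in (3). For a subject $i$ and a center $c_k$, put $r=Y_i-\alpha^*-\langle X_i,c_k\rangle$. Suppose that

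$$r\langle X_i,c_l-c_k\rangle<h_l-h_k\qquad\text{for all }l\ne k. \tag{10}$$

Then every minimizer has $\hat\beta_i=c_k$. To see this, note that (3) separates over subjects. For any mixture $\beta=\sum_l\pi_lc_l$,

$$\tfrac12(r-\langle X_i,\beta-c_k\rangle)^2+\sum_l\pi_lh_l\ \ge\ \tfrac12r^2+h_k+\sum_l\pi_l\{h_l-h_k-r\langle X_i,c_l-c_k\rangle\}.$$

The last sum is positive unless $\pi_k=1$, and the value $r^2/2+h_k$ is achieved when $\pi_k=1$. A least-norm minimizer of (3) exists by compactness.

*Part (a).* Number the subgroups in an ordering that attains $\rho_1$. Choose $\delta=\delta_n\to0$ so slowly that

$$\sigma_n+\max_k\|\tilde f_k-f_k\|=o(\delta^{2\mathcal K}).$$

Fix $k$ and a value $u$ of $U$ such that $u_1,\dots,u_{k-1}$ all lie strictly on one side of $u_k$. Consider a member of subgroup $k$ with this value of $U$. With probability tending to one, its noise has absolute value at most $\delta^{2\mathcal K}\le\delta a_k$. On that event, (4) gives

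$$r=a_k\{u_k-u_1+o(1)\},\qquad\langle X_i,c_l-c_k\rangle=u_l-u_k+o(1),$$

uniformly over $\|X_i\|\le C_X$. We check (10) in two cases.

- If $l>k$, the left side is $O(a_k)$. The right side is at least $(1-\delta^2)a_k/\delta$.
- If $l<k$, the left side is $a_k\{(u_k-u_1)(u_l-u_k)+o(1)\}$, where the product is strictly negative. The right side exceeds $-\delta a_k$.

Thus (10) holds for large $n$. By (A3) and Fatou's lemma, the probability of (10) for a member of subgroup $k$ has lower limit at least $\Pr(k\text{ is not enclosed})$. These events are independent across subjects. So a share of at least $\rho_1-o_p(1)$ of the subjects have $\hat\beta_i=c_{z_i}$.

Finally, $\xi_n=\max_k\|c_k-f_k\|$ tends to zero, and the centers are eventually distinct. Both claims follow.

*Part (b).* Number the subgroups in an ordering that attains $\rho_2$. Let $A(U)$ be a heaviest admissible set, with a fixed rule for ties, and let $k_0$ be its first member. Put $\gamma=\frac12\min_{k\ne l}|U_k-U_l|$ and

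$$V_k=\begin{cases}U_k,&k\in A(U),\\ U_{k_0}+\gamma,&k\notin A(U).\end{cases}$$

For every $k\in A(U)$, the values $V_1,\dots,V_{k-1}$ lie strictly on one side of $V_k$. If $k=k_0$, they all equal $V_k+\gamma$. If $k>k_0$, the earlier members of $A(U)$ lie on the same side as $U_{k_0}$ by admissibility. The value $U_{k_0}+\gamma$ lies on that side too, because $|U_k-U_{k_0}|\ge2\gamma$.

Take orthonormal $\varphi_1,\dots,\varphi_{\mathcal K}\in\mathcal S$, and add the bounded covariate $X_{p+1}=\sum_kV_k\varphi_k$. In (4), replace $\tilde f_k$ by $(0,\dots,0,\varphi_k)$, whose inner product with the enlarged covariate is $V_k$.

A member of subgroup $k$ with $k\in A(U)$ has mean $\alpha^*+V_k$. The calculation in (a) therefore applies with $V$ in place of $U$, and (10) holds for this subject with probability tending to one. The centers are again distinct, so

$$\operatorname{Acc}\ge\sum_kw_k\Pr\{k\in A(U)\}-o_p(1)=\rho_2-o_p(1).\qquad∎$$

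### S6 Proof of Theorem 6

*Upper bounds.* For each $j$, let $B_j$ be the set of matched true labels, which we may assume is nonempty. Relabel the matched estimated subgroups accordingly. Put $v_{jk}(x)=\langle x_j,c_{jk}\rangle$.

Using the prices in Proposition 1(b), let $G_j(r,x)$ be the least maximizer of $rv_{jk}(x)-h_{jk}$ over $k\in B_j$. Define

$$\Gamma(x)=\{(G_1(r,x),\dots,G_p(r,x)):r\in\mathbb R\}.$$

If subject $i$ is classified correctly for covariate $j$, then $G_j(r_i,X_i)=z_{ij}$.

For fixed $x$, each set $\{r:G_j(r,x)=k\}$ is defined by linear inequalities in $r$, and so is an interval. As $r$ increases, coordinate $j$ therefore changes at most $\mathcal K_j-1$ times. Hence $|\Gamma(x)|\le N$.

For fixed prices, $\Gamma(x)$ is determined by the signs of the slopes and the order of the roots of the affine functions

$$r\mapsto r(v_{jk}-v_{jl})-(h_{jk}-h_{jl}).$$

These are determined by the signs of $v_{jk}-v_{jl}$ and of

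$$(h_{jk}-h_{jl})(v_{j'k'}-v_{j'l'})-(h_{j'k'}-h_{j'l'})(v_{jk}-v_{jl}).$$

All of these expressions are linear in $x$. The events $\{x:\Gamma(x)=\Gamma\}$ thus belong to a fixed class of VC dimension $O(L)$.

Let $s(z,z')$ be the indicator of $z=z'$ in part (a), and the fraction of agreeing coordinates in part (b). The share to be bounded is at most

$$\frac1n\sum_i\max_{z'\in\Gamma(X_i)}s(z_i,z').$$

The law of $X$ is the same in every profile. By (T2), this average is at most

$$E\Big[\sum_zw_z\max_{z'\in\Gamma(X)}s(z,z')\Big]+o_p(1), \tag{11}$$

uniformly over estimators, where the expectation is over a new covariate $X$. Part (a) follows from $|\Gamma(X)|\le N$.

For (b), code the labels as $\pm1$ and fix $X$. Each coordinate changes at most once as $r$ increases. After permuting and reflecting coordinates, $\Gamma(X)$ is therefore contained in the chain whose $s$-th element, for $0\le s\le p$, has $+1$ in exactly its first $s$ coordinates. These operations preserve the uniform law of $z$.

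With $W_s=z_1+\dots+z_s$, the profile $z$ agrees with the $s$-th element in $(p+2W_s-W_p)/2$ coordinates. Since $EW_p=0$, the expectation in (11) is at most $1/2+p^{-1}E\max_sW_s$.

*Attainment in Setting 2.* Choose profiles $z^{(1)},\dots,z^{(N)}$ leading from $(1,\dots,1)$ to $(\mathcal K_1,\dots,\mathcal K_p)$ by unit increases of single coordinates. Their outcomes satisfy $y_1<\dots<y_N$.

For a small $\eta>0$, take constant centers $c_{jk}\equiv\eta k$, and put $h_{j1}=0$. If the step from $z^{(s)}$ to $z^{(s+1)}$ raises coordinate $j$ from $k$ to $k+1$, put

$$h_{j,k+1}-h_{jk}=\eta(y_s+y_{s+1})/2.$$

Build $H_j$ from these centers and prices as in Section 3.2. In (3), use the covariate-wise penalty $\sum_{i,j}H_j(\beta_{ij})$.

Consider a subject with outcome $y_s$. Its residual at the centers indexed by $z^{(s)}$ is $r=y_s-O(\eta)$. For small $\eta$, this exceeds the midpoints $(y_{s'}+y_{s'+1})/2$ with $s'<s$ and lies below the others. Hence $z_j^{(s)}$ is the unique maximizer of $r\eta k-h_{jk}$ for every $j$. The inequality following (10), with one sum for each covariate, shows that the subject receives exactly the profile $z^{(s)}$.

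Thus all subjects in $N$ profiles are classified correctly, which attains (a). For (b), recall that the outcome determines the profile. Replace each outcome in the loss by the value $y_s$ of a chain element nearest to that profile in Hamming distance. Every subject then receives a nearest chain element, which attains the bound. ∎

### S7 Proof of Proposition 7

Fix $i$ and condition on all other subjects. For $\vartheta=(\alpha,\beta)$ with finite penalty, define

$$J(\vartheta)=\Big(\Omega(\vartheta)+\sum_{i'\ne i}\ell(Y_{i'},\theta_{i'}),\ \ \alpha^2+\sum_{i'}\|\beta_{i'}\|^2\Big),$$

and compare these pairs lexicographically. The first component is convex and the second is strictly convex. So a proper convex combination of two distinct points has $J$ strictly smaller than the larger of their two values.

Let $\mathcal N_k$ be the set of points with finite penalty and $|\alpha-\alpha^*|+\|\beta_i-f_k\|\le\xi_n$. Write $l\preceq k$ if, for every $\vartheta\in\mathcal N_k$, there is $\vartheta'\in\mathcal N_l$ with $J(\vartheta')\le J(\vartheta)$. This relation is total and transitive. Break its ties to obtain an ordering $\prec$, which does not depend on $(X_i,z_i,Y_i)$.

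Put $\gamma_n=2\max(1,C_X)\xi_n$. Suppose that the estimator $\hat\vartheta$ lies in $\mathcal N_k$, and that $k$ is $\gamma_n$-enclosed at $X_i$ by $l$ and $l'$. Choose $\vartheta'\in\mathcal N_l$ and $\vartheta''\in\mathcal N_{l'}$ whose values of $J$ are at most $J(\hat\vartheta)$.

Their fitted values for subject $i$ lie strictly on opposite sides of $\hat\theta_i$. Some proper convex combination of them therefore has fitted value $\hat\theta_i$ and a value of $J$ strictly below $J(\hat\vartheta)$. It has either a smaller objective, or the same objective and a smaller norm. Both contradict the definition of $\hat\vartheta$.

The conditional probability that $\hat\vartheta\in\mathcal N_{z_i}$ is thus at most

$$\max_\prec\sum_kw_k\Pr(k\text{ is not }\gamma_n\text{-enclosed}).$$

This bound depends neither on $i$ nor on the conditioning, and it tends to $\rho_1$. ∎
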